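# Learning Fault-Tolerant Multi-Agent Equilibria at the Optimal Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a team needs to learn an equilibrium against agent malfunctions. Mguni et al. (2025) model malfunctions by a fault-switching Markov game. Their main result is that Q-learning converges to its minimax value and to a Markov perfect equilibrium (MPE). That guarantee is asymptotic, and its table is exponential in the number $N$ of agents. We introduce LIFT, which learns an $\varepsilon$-MPE from $\tilde O(SN^2A^2H^4/\varepsilon^3)$ simulator calls. Here $S$ counts states, $A$ counts actions per agent, $H=1/(1-\gamma)$ and $\varepsilon\le\sqrt H$. We also prove that every learner needs $\tilde\Omega(SA^2H^4/\varepsilon^3)$ calls, even with logarithmically many agents and even if it may return mixed policies. The exponents of $S$, $A$, $H$ and $\varepsilon$ are therefore all optimal. For cooperative Markov games without faults, both results hold with $A$ in place of $A^2$.

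## 1 Introduction

A team trained to coordinate can fail badly when one member stops following its policy. The MARTA framework of Mguni et al. (2025) prepares for this during training. A Switcher pays a fee to decide when an agent fails and which one, and an Adversary supplies the faulty action. Their Theorem 3.1, Proposition 3.2 and Theorem 3.3 state that this game has a unique minimax value, that the solution is an MPE, and that a variant of Q-learning reaches it in the limit.

A limit theorem does not say how much data is needed. The sharp bounds for turn-based games prescribe $\tilde O(H^3/\varepsilon^2)$ samples per state–action pair (Sidford et al., 2020; Cui & Yang, 2020). A team has $A^N$ joint actions, so these bounds are exponential in its size.

An equilibrium only has to withstand deviations by single agents, which suggests improving one agent at a time. Song et al. (2022) obtain an $\varepsilon^{-3}$ rate this way for potential games with a fixed initial state. Two difficulties remain. An MPE must hold at every state, and the usual count of improvement rounds then makes the cost quadratic in $S$. Moreover, the lower bounds known to us scale as $\varepsilon^{-2}$, which leaves the true rate undetermined. We resolve both difficulties.

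**Contributions.**

**1.** We introduce LIFT (Local Improvement with Fixed Thresholds). It learns a deterministic $\varepsilon$-MPE with a number of samples nearly linear in $S$ and polynomial in $N$. It needs no ergodicity, gap or coverage assumption (Theorem 3.1).

**2.** We show that repeated runs of LIFT keep this rate and converge almost surely to the minimax value (Corollary 3.2).

**3.** We prove a lower bound that matches in $S$, $A$, $H$ and $\varepsilon$ simultaneously. In particular, no learner with polynomial dependence on the other parameters has a rate $\varepsilon^{-p}$ with $p<3$ (Theorem 3.3).

## 2 The Fault-Switching Framework

A *reactive team game* has $S$ states, $N$ agents with at most $A$ actions each, an opponent with $B$ actions, and a discount factor $\gamma\in[0,1)$. At state $s$ the agents independently choose a joint action $a\in\boldsymbol{\mathcal A}$. The opponent sees $(s,a)$ and chooses $b$. A reward $R\in[0,1]$ and a next state $s'$ are then drawn from a law that depends on $(s,a,b)$. For a team policy $\pi$ and an opponent policy $\mathfrak g$, the team maximises and the opponent minimises
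$$v(s|\pi,\mathfrak g)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,s_0=s\Big].$$
This is a turn-based game, so it has a minimax value $v^*$ (Shapley, 1953). The case $B=1$ is a cooperative Markov game.

A stationary pair $(\pi,\mathfrak g)$ is an *$\varepsilon$-MPE* if
$$v(s|\pi',\mathfrak g)-\varepsilon\le v(s|\pi,\mathfrak g)\le v(s|\pi,\mathfrak g')+\varepsilon$$
for every state $s$, every $\mathfrak g'$, and every $\pi'$ that changes the policy of one agent.

**Switching mechanism.** In a *fault-switching game* the opponent either does nothing or picks an agent and replaces its action. The environment responds to the executed joint action. Each fault adds a fee $c$ to the team's reward, and rewards are scaled so that the total lies in $[0,1]$. Thus $B\le1+NA$. As in the tabular analysis of MARTA, policies see the state, and the Switcher and Adversary act as one opponent.

**Order of moves.** Following Section 2 of Mguni et al., the opponent sees the proposed joint action. If both sides move simultaneously, the minimax equality can fail, as is usual for teams (von Stengel & Koller, 1997).

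For an example, let each of three agents name a partner or stay silent. Before scaling, pay $1$ if two agents name each other, and let $c\le2/3$. Under independent play some pair forms with probability at most $1/4$, so silencing the third agent holds the team to $1/4+c$. Against a fixed opponent, the team earns at least $1/3+c$ by pairing the two agents least likely to fail.

**Sampling model.** A central learner may submit any $(s,a,b)$ to a simulator, which returns an independent draw of $(R,s')$. Each call is one sample.

**Details on LIFT.** Fix a coalition size $q\ge1$; the case $q=1$ corresponds to an MPE. Let $\mathcal N(a)$ be the set of joint actions that differ from $a$ in at most $q$ coordinates, and let $D=|\mathcal N(a)|$. For $q=1$ we have $D\le NA$.

LIFT keeps a policy $\pi$ and two nondecreasing estimates $L\le V$ of normalised values. The estimate $L$ is what $\pi$ guarantees. The estimate $V$ rises whenever an action in $\mathcal N(\pi(s))$ justifies it. When the two drift apart, LIFT changes $\pi$ on a set of states and samples the new neighbourhoods. Appendix A gives the full procedure.

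## 3 Analysis of LIFT

The two theorems of this section are proved in Appendix B. The notation $\tilde O$ hides powers of $\log(2SDBH^2/(\varepsilon\delta))$.

**Theorem 3.1.** *Let $0<\varepsilon\le H$ and $0<\delta<1$. In every reactive team game, LIFT stops after*
$$\tilde O\left(SDB\Big(\frac{H^4}{\varepsilon^3}+\frac{H^{7/2}}{\varepsilon^2}\Big)\right)$$
*samples. The first term is absent if $q=N$. LIFT returns deterministic stationary policies $\pi,\mathfrak g$ and a function $\hat v$. With probability at least $1-\delta$,*
$$v(s|\pi,\mathfrak g')\ge\hat v(s)-\tfrac49\varepsilon,\qquad v(s|\pi',\mathfrak g)\le\hat v(s)+\tfrac59\varepsilon\tag{1}$$
*for all $s$, all $\mathfrak g'$, and all $\pi'$ in which at most $q$ agents deviate from $\pi$. The deviations may depend on the history. In particular, $(\pi,\mathfrak g)$ is then an $\varepsilon$-MPE.*

For a fault-switching game with $q=1$ and $\varepsilon\le\sqrt H$, the bound is $\tilde O(SN^2A^2H^4/\varepsilon^3)$.

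*Proof outline.* Policy changes are grouped so that each raises $\sum_sL(s)$ by about $\varepsilon/H$ on average. Hence only $\tilde O(SH/\varepsilon)$ changes occur. Between changes, a state reuses its samples while $V$ evolves in response to those same samples. LIFT sees them only through the number that have crossed a random threshold. Since $V$ is monotone, these counts behave exactly like a one-dimensional empirical distribution function. The resulting error scales with a local second moment, which a quadratic change of potential absorbs.

The minimax value is recovered without giving up the polynomial rate.

**Corollary 3.2.** *For $k=1,2,\dots$, run LIFT with $\varepsilon_k=2^{-k}$ and $\delta_k=\delta2^{-k}$. Use $q=1$ while $2^k<|\boldsymbol{\mathcal A}|$, and $q=N$ afterwards. Run $k$ uses $\tilde O(SNABH^4/\varepsilon_k^3)$ samples. With probability at least $1-\delta$, every run returns an $\varepsilon_k$-MPE. Almost surely, both $\hat v_k$ and $\min_{\mathfrak g}v(\cdot|\pi_k,\mathfrak g)$ converge to $v^*$.*

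*Proof.* When $q=N$ we have $D\le1/\varepsilon_k$, so Theorem 3.1 gives the sample bound in both phases. A union bound gives the second claim. For $q=N$, (1) places both functions within $\varepsilon_k$ of $v^*$. The Borel–Cantelli lemma finishes the proof. ∎

We now show that the rate cannot be improved. Call a learner *correct* on a class of games if, on each of them, it returns a possibly mixed $\varepsilon$-MPE with probability at least $2/3$.

**Theorem 3.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S,A\ge2$, $B\ge1$, $\gamma\ge1/2$ and $0<\varepsilon\le H$. Put $\Lambda=\log(ABH^2/\varepsilon)$, and suppose that $\varepsilon\le c_0H/\Lambda^4$ and $N\ge C_0\Lambda$.*

*(a) Every learner that is correct on reactive team games with these parameters uses, on some such game, an expected number of samples*
$$\Omega\left(\frac{SABH^4}{\varepsilon^3\Lambda^7}\right).$$

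*(b) Set $B=A-1$ in the definition of $\Lambda$. Every learner that is correct on fault-switching games with fee $c=1/8$ uses, on some such game, $\Omega\big(SA^2H^4/(\varepsilon^3\Lambda^7)\big)$ samples in expectation.*

*Proof outline.* Each state hides a chain of about $H/\varepsilon$ random keys. Playing two consecutive keys exposes a faint hint about the next one, but only under one unknown action of the opponent. Extracting a hint costs about $ABH^3/\varepsilon^2$ samples. The main work is to show that every approximate equilibrium, however mixed, reveals the last key.

For $N=\lceil C_0\Lambda\rceil$ and $\varepsilon\le\sqrt H$, the two theorems agree up to logarithmic factors.

## 4 LIFT with a Malfunction Budget

Suppose that the opponent may intervene at most $n_{\max}$ times, and may corrupt up to $k$ agents each time. Add the remaining budget to the state, and ignore interventions once it is zero. The result is a reactive team game with $S(n_{\max}+1)$ states and $B\le(1+NA)^k$. One call to the original simulator implements one call to this game.

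For fixed $k$ and $\varepsilon\le\sqrt H$, Theorem 3.1 therefore gives an $\varepsilon$-MPE from
$$\tilde O\big((n_{\max}+1)\,S\,(NA)^{k+1}H^4/\varepsilon^3\big)$$
samples. The budget is respected on every trajectory.

## 5 Related Work

**Sample complexity of games.** Azar et al. (2013) identified the $H^3/\varepsilon^2$ rate for a single agent. Our lower bound borrows their device of encoding payoffs in a self-loop probability. Sidford et al. (2018; 2020) certify policies through monotone value estimates, as LIFT does. These works, and Cui & Yang (2020), seek global optima and sample every action.

**Equilibria of teams.** The closest result is that of Song et al. (2022). For episodic potential games with a fixed initial state, they prove an $\varepsilon^{-3}$ upper bound, and an $\varepsilon^{-2}$ lower bound for pure equilibria. Their coordinate ascent, combined with an optimal turn-based solver, would attain our rate at one initial state. To cover all states, the same argument allows $SH/\varepsilon$ rounds and so loses a factor $S$. Theorem 3.1 removes that factor, and Theorem 3.3 closes the gap in $\varepsilon$ in our model.

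Barakat et al. (2026) obtain an $\varepsilon^{-4}$ rate with a simulator for potential games with general utilities. Xiong & Singh (2026) report $\varepsilon^{-11/4}$ for cooperative games. By Theorem 3.3(a), such a rate cannot hold in our model over all games with a prefactor polynomial in $S,N,A,H$. Kalogiannis et al. (2024) give polynomial bounds for independent learners facing an opponent who moves simultaneously. Their game and their feedback differ from ours.

**Techniques.** Hiding a path with forward flow inside it and backward flow around it goes back to Hirsch et al. (1989) and Hubáček & Yogev (2017). Babichenko & Rubinstein (2020) combined this idea with replicated players to prove hardness of mixed equilibria in potential games. Our construction adapts these ideas so that the path has length $H/\varepsilon$ up to logarithms, and every link is statistically expensive. Chains with noisy links appear in high-dimensional optimisation (Arjevani et al., 2023). Our grouping of policy changes is a region-growing argument (Awerbuch, 1985). Deferring the exposure of random thresholds is familiar from Kempe et al. (2003).

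## Conclusion

Learning a fault-tolerant MPE costs $SA^2H^4/\varepsilon^3$ samples in the range covered by both theorems, up to logarithms and a factor $N^2$. The exact dependence on $N$ remains open, as does the second term of Theorem 3.1 when $\varepsilon>\sqrt H$. We have not treated function approximation or learning from a single trajectory.

# Supplementary Material

## A Algorithm

Let $\iota=C\log(2SDBH^2/(\varepsilon\delta))$, where $C$ is a large absolute constant. Set
$$\beta=\frac{\varepsilon}{9H},\qquad\Delta=\frac\beta H,\qquad\sigma=H^{-1/2},$$
$$K=\lfloor\log_2S\rfloor+1,\qquad J=\log_2H+3,\qquad n=\Big\lceil\frac{64J^2\iota H}{\beta^2}\Big\rceil.$$
For $V\in[0,1]^S$ and a draw $(R,s')$, write $Y_V=(1-\gamma)R+\gamma V(s')\in[0,1]$.

**Refreshing a state $s$.** Discard its samples and set its anchor to $\alpha_s=V(s)$. Cut $[0,1]$ at the points $\alpha_s\pm2^l\sigma$, $l=0,1,\dots$, that lie in its interior. This gives at most $J$ intervals.

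For each $a\in\mathcal N(\pi(s))$, each $b$ and each interval $I$, draw a *batch* of $n$ independent triples $(R,s',U)$. Here $(R,s')$ comes from the simulator at $(s,a,b)$, and $U$ is independent and uniform on $I$.

At any later time, let $\hat p_I$ be the fraction of the batch with $U\le Y_V$ for the current $V$. Define
$$\hat Q(s,a,b)=\sum_I|I|\,\hat p_I\in[0,1].$$

**Algorithm 1 (LIFT).** Set $V=L=0$. Choose any deterministic policy $\pi$, set the witness policy $\omega=\pi$, and refresh every state. Then repeatedly perform the first applicable step below, breaking ties by a fixed rule.

1. **Commit.** This applies if $\max_s(V-L)(s)>\beta$.
   - Let $G_k=\{s:(V-L)(s)>k\beta/K\}$.
   - Choose $0\le k<K$ with $|G_k|\le2|G_{k+1}|$.
   - For every $s\in G_k$, set $\pi(s)=\omega(s)$ and $L(s)=V(s)-k\beta/K$. Refresh $s$ if $\mathcal N(\pi(s))$ has changed.
2. **Lift.** This applies if $\min_b\hat Q(s,a,b)\ge V(s)+\Delta$ for some $s$ and some $a\in\mathcal N(\pi(s))$.
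   - Increase $V(s)$ by $\Delta$ and set $\omega(s)=a$.
   - Refresh $s$ if now $V(s)\ge\alpha_s+\sigma$.
3. **Stop.** Return $\pi$, $\hat v=HL$, and $\mathfrak g(s,a)\in\arg\min_b\hat Q(s,a,b)$ for $a\in\mathcal N(\pi(s))$. Elsewhere $\mathfrak g$ plays a fixed action.

## B Proof of Technical Results

### B.1 Notation & Preliminaries

Auxiliary symbols are local to each of the two proofs. We use the following standard facts.

- **Hoeffding.** An average of $m$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2mt^2}$. The lower tail obeys the same bound.
- **Bernstein.** If $X\sim\mathrm{Bin}(n,p)$, then $|X/n-p|\le\sqrt{2\iota p(1-p)/n}+2\iota/(3n)$ with probability at least $1-2e^{-\iota}$.
- **Efron–Stein.** For a function of independent variables, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$. Here $\operatorname{Var}_i$ is the variance in the $i$-th variable.
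- **Chain rule.** For adaptive sampling up to a bounded stopping time, $\mathrm{KL}(P\|Q)$ is the $P$-expected sum of the divergences of the individual answers.

We also use the standard bound
$$\mathbb E_PX\le2\,\mathbb E_QX+2\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}\qquad(0\le X\le1).\tag{2}$$
Indeed, the triangle inequality in $L^2$ gives $(\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX})^2\le\int(\sqrt{dP}-\sqrt{dQ})^2$, and this integral is at most either divergence.

### B.2 Proof of Theorem 3.1

**Lemma B.1.** *Whatever the samples are, LIFT is well defined and terminates. Both $L$ and $V$ are nondecreasing, with $0\le L\le V\le1$. There are at most $S(1+\sqrt H+2K/\beta)$ refreshes, and at most $S(1+\sqrt H)$ if $q=N$.*

*Proof.* The monotonicity and the bounds follow from the updates and from $\hat Q\le1$. So each state is lifted at most $1/\Delta$ times, and lifts refresh it at most $1/\sigma=\sqrt H$ times.

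At a commit, $|G_K|\ge1$ and $|G_0|\le S<2^K$. Hence a suitable $k$ exists. The commit raises $L$ by at least $\beta/K$ on $G_{k+1}$, so it raises $\sum_sL(s)$ by at least $|G_k|\beta/(2K)$. This sum never exceeds $S$. The sizes $|G_k|$ therefore add up to at most $2KS/\beta$ over all commits. If $q=N$, commits cause no refreshes. ∎

Each refresh takes at most $DBJn$ samples, and $n=\tilde O(H^3/\varepsilon^2)$. This proves the sample bound. We next show that reusing the samples is harmless.

**Lemma B.2.** *With probability at least $1-\delta$, at the start of every step and for every stored triple $(s,a,b)$,*
$$|\hat Q(s,a,b)-\mathbb EY_V|\le\frac\beta2M,\qquad M:=\mathbb E(Y_V-V(s))^2+\frac1H.\tag{3}$$
*The expectations are over a fresh draw at $(s,a,b)$, with $V$ held fixed.*

*Proof.* Let $\mu$ be the law of one triple in a batch. LIFT uses the batch only through the number of its points in the sets $E_V=\{U\le Y_V\}$. These sets increase over time.

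Call the list of all observed counts the *transcript*. LIFT is deterministic given the counts. So a transcript fixes, for each batch, the law $\mu$ and the chain $E_1\subseteq\dots\subseteq E_r$ of sets that were inspected. The transcript occurs exactly when every batch has the prescribed counts in the cells
$$E_1,\quad E_2\setminus E_1,\quad\dots,\quad E_r\setminus E_{r-1},\quad E_r^{\,c}.$$
Its probability is a product of multinomial probabilities that depend only on these counts and the numbers $\mu(E_l)$.

Consider an ideal experiment in which each batch consists of $n$ independent uniform points of $[0,1]$. The count reported for a set $E$ is the number of points in $[0,\mu(E)]$. The same product formula holds, so the transcript has the same law. Whether (3) holds is determined by the transcript. We may therefore work in the ideal experiment.

There $\hat p_I=F_n(p_I)$, where $F_n$ is the empirical distribution function of the batch and $p_I=\mu(E_V)$. Apply Bernstein's inequality at the multiples of $1/n$, and use monotonicity between them. Except with probability $2(n+1)e^{-\iota}$,
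$$|F_n(p)-p|\le\sqrt{2\iota p(1-p)/n}+4\iota/n\qquad\text{for all }p\in[0,1].$$
By Lemma B.1 and the choice of $\iota$, this holds for all batches with probability at least $1-\delta$.

We claim that $|I|^2p_I(1-p_I)\le2M$ for every $I$. The interval containing $\alpha_s$ has length at most $2\sigma$, so there the left side is at most $\sigma^2\le M$. Any other interval lies at a distance $t\ge|I|$ from $\alpha_s$. For it, $\min(p_I,1-p_I)\le\Pr(|Y_V-\alpha_s|\ge t)$. Markov's inequality and $|V(s)-\alpha_s|<\sigma$ then give
$$|I|^2p_I(1-p_I)\le\mathbb E(Y_V-\alpha_s)^2\le2M.$$

Finally, $\mathbb EY_V=\sum_I|I|p_I$ and $\sum_I|I|=1$. Since $M\ge1/H$, the error is at most
$$J\sqrt{\frac{4\iota M}{n}}+\frac{4\iota}n\le\frac\beta4\sqrt{\frac MH}+\frac{\beta}{4H}\le\frac\beta2M.\qquad∎$$

Assume from now on that (3) holds. Say that $a$ *supports* the level $x\in[0,1]$ at $s$ under $V$ if, for every $b$,
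$$\mathbb E\big[(Y_V-x)+\beta(Y_V-x)^2\big]\ge-\beta/H.$$
Since $\beta\le1/9$, the map $t\mapsto t+\beta t^2$ increases on $[-1,1]$. So support passes from $(V,x)$ to $(V',x')$ whenever
$$\gamma V'-x'\ge\gamma V-x\quad\text{at every state}.\tag{4}$$

**Lemma B.3.** *After every step and at every state $s$, the action $\omega(s)$ supports $V(s)$ under $V$, and $\pi(s)$ supports $L(s)$ under $L$.*

*Proof.* Both claims hold initially.

Consider a lift at $s$ from $x$ to $x'=x+\Delta$. Use (3) and $(Y_V-x)^2\le2(Y_V-x')^2+2\Delta^2$. For every $b$ we obtain
$$\mathbb E\big[(Y_V-x')+\beta(Y_V-x')^2\big]\ge-\beta\Delta^2-\frac{\beta}{2H}\ge-\frac\beta H.$$
The new witness thus supports $x'$ under the old $V$. By (4), all witnesses are valid under the new $V$.

Consider a commit, and put $\tau=k\beta/K$. The new lower estimate is $L'=\max(L,V-\tau)$. At a state outside $G_k$, neither the action nor the level changes, and $L'\ge L$. At a state $s\in G_k$,
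$$\gamma L'-L'(s)\ge\gamma(V-\tau)-(V(s)-\tau)\ge\gamma V-V(s).$$
In both cases (4) applies. ∎

**The team's guarantee.** Let $F(t)=t+2\beta t^2$, so that $1\le F'\le2$ on $[0,1]$. Put $x=L(s)$. By Lemma B.3, under the action $\pi(s)$ and any $b$,
$$\mathbb EF(Y_L)-F(x)=F'(x)\,\mathbb E(Y_L-x)+2\beta\,\mathbb E(Y_L-x)^2\ge-2\beta/H.$$
Convexity gives $F(Y_L)\le(1-\gamma)(R+2\beta)+\gamma F(L(s'))$. Hence
$$F(L(s))\le\mathbb E\big[(1-\gamma)(R+4\beta)+\gamma F(L(s'))\big].$$
Iterating along a trajectory yields $L\le F(L)\le v(\cdot|\pi,\mathfrak g')/H+4\beta$. This is the first half of (1).

**The opponent's guarantee.** No lift is available at termination. Put $x=V(s)$. For $a\in\mathcal N(\pi(s))$ and $b=\mathfrak g(s,a)$, (3) gives
$$\mathbb E(Y_V-x)\le\beta\,\mathbb E(Y_V-x)^2+2\beta/H.$$
Let $\tilde F(t)=t-2\beta t^2$, so that $0\le\tilde F'\le1$ on $[0,1]$. The same expansion gives $\mathbb E\tilde F(Y_V)\le\tilde F(x)+2\beta/H$. Concavity gives $\tilde F(Y_V)\ge(1-\gamma)(R-2\beta)+\gamma\tilde F(V(s'))$.

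If at most $q$ agents deviate, the joint action at every state $s$ lies in $\mathcal N(\pi(s))$. Iterating therefore yields
$$v(\cdot|\pi',\mathfrak g)/H\le\tilde F(V)+4\beta\le V+4\beta\le L+5\beta.$$
The last step holds because no commit is available. This is the second half of (1), and Theorem 3.1 is proved. ∎

### B.3 Proof of Theorem 3.3

Put $\rho=\varepsilon/H$ and
$$m=\lceil15000\Lambda\rceil,\quad\xi=4000\rho,\quad\theta_0=100m\xi,\quad\theta=1000m\theta_0,\quad T=\lfloor1/(8\theta)\rfloor.$$
Choose $c_0$ so that $m^2\theta\le1/2500$. We use at most $4m+2$ agents. Any others receive a single action.

#### A one-shot game

Divide $4m$ agents into three *registers* and a *gate*, each of size $m$. Register agents have $A$ actions, called letters. Gate agents play $0$ or $1$, and $z$ denotes the fraction who play $1$.

Draw keys $k_0,\dots,k_T$ independently and uniformly from $[A]^m$. For every $j$ and every profile $a$, draw $h_j(a)$ independently and uniformly from $[B]$. Let $d_j$ be the normalised Hamming distance between $k_j$ and the word played by register $j\bmod3$. Set $d_{-1}=d_{T+1}=0$.

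- Key $j$ is *held* if $d_j\le1/12$.
- An index $0\le j<T$ is *active* if keys $j$ and $j+1$ are both held.
- A profile is *lit* if index $0$ is active, or if $z\ge1/3$ and some index is active.

Define a bonus $\Gamma$ that vanishes on unlit profiles. On lit profiles, let
$$\Gamma=\begin{cases}2z+1-\theta(4j+d_{j-1}+d_j+d_{j+1}),&z<\tfrac23,\\[3pt]2z+2+\theta\big(4j-d_j-d_{j+1}-d_{j+2}\mathbf 1\{b=h_{j+2}(a)\}\big),&z\ge\tfrac23.\end{cases}$$
Here $j$ is the least active index in the first case and the greatest in the second. The quantity $\Gamma-2z$ lies in $[\frac12,1]$ in the first case and in $[\frac32,\frac52]$ in the second.

Set
$$u(a,b)=\Gamma-z-\theta_0(d_0+d_1)\in[-4,4],\qquad u(a)=\min_bu(a,b).$$
The minimum is obtained by setting the indicator to $1$.

Call the keys *separated* if their pairwise normalised distances are at least $1/3$. By Hoeffding's inequality, this fails with probability at most $(T+1)^2e^{-m/18}<0.001$. Likewise, a fixed profile holds a uniformly random key with probability at most $e^{-m/3}$.

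**Lemma B.4.** *Suppose that the keys are separated. Let $x$ be a product distribution from which no agent can raise $\mathbb Eu(a)$ by more than $\xi$. Then a profile drawn from $x$ holds key $T$ with probability at least $0.999$.*

*Proof.* Throughout, the indicator in $\Gamma$ equals $1$, and bars denote expectations under $x$.

A profile is *typical* if $z$ and all the $d_j$ are within $1/100$ of their means. An atypical profile has probability at most
$$\nu:=2(T+2)e^{-m/5000}\le\xi/8<0.001.$$
A profile is *nearby* if it differs from a typical one in at most one action. On nearby profiles, $z$ and the $d_j$ are within $1/50$ of their means.

Call key $j$ *near* if $\bar d_j<1/6$, and *locked* if $\bar d_j\le1/20$. We record three facts.

- On nearby profiles, locked keys are held, and keys that are not near are not held.
- On typical profiles, an unlocked key has $d_j\ge1/25$.
- By separation, each register has at most one near key. So at most two indices $j$ have both keys $j$ and $j+1$ near, and two such indices are consecutive.

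Let $\nabla_ju(a)$ be the sum, over the agents of register $j\bmod3$, of the change in $u$ when that agent alone switches to its letter in $k_j$. Define $\nabla_\uparrow$ and $\nabla_\downarrow$ in the same way for gate agents switching to $1$ and to $0$.

Write $\mathbb E^\circ f=\mathbb E[f\mathbf 1_{\rm typical}]$. For each of these operators, the equilibrium condition gives
$$\mathbb E^\circ\nabla u\le m\xi+8m\nu\le2m\xi.\tag{5}$$

*Step 1: if $\bar z\le1/2$, then keys $0$ and $1$ are not both locked.* Otherwise every nearby profile is lit. Then $\nabla_\uparrow u\ge1-z\ge0.49$ on typical profiles, contrary to (5).

*Step 2: $\bar z>1/4$.* Otherwise $z<1/3$ on nearby profiles, where
$$\Gamma=\mathbf 1\{d_0,d_1\le\tfrac1{12}\}\,\big(2z+1-\theta(d_0+d_1)\big).$$
This is nonincreasing in $d_0$ and $d_1$. So $\nabla_ju\ge\theta_0d_j$ on typical profiles for $j=0,1$. Since $\theta_0/25=4m\xi$, (5) forces both keys to be locked. This contradicts Step 1.

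*Step 3: a criterion for locking.* We always have $\nabla_\downarrow u\ge z-\frac92m\mathbf 1_{\rm lit}$. Typical profiles have $z\ge0.24$, so (5) gives
$$\mathbb E^\circ\mathbf 1_{\rm lit}\ge1/(25m).\tag{6}$$
In particular, some two consecutive keys are near.

Call key $j$ *attractive* if, at every lit typical profile, correcting any one wrong letter of key $j$ raises $\Gamma$ by at least $\theta/m$. At an unlit profile $\Gamma$ cannot fall. So an attractive key satisfies $\nabla_ju\ge\theta d_j\mathbf 1_{\rm lit}-\theta_0$ on typical profiles. If it were unlocked, (6) would give
$$\mathbb E^\circ\nabla_ju\ge\frac{\theta}{625m}-\theta_0=60m\xi,$$
contrary to (5). Hence attractive keys are locked.

*Step 4: $\bar z>1/2$.* Otherwise $z<2/3$ on nearby profiles. Let $j$ be least such that keys $j$ and $j+1$ are near. Only the indices $j$ and $j+1$ can be active on nearby profiles.

Correct one letter of key $j$ at a lit typical profile. Active indices stay active, so the profile stays lit. The formulas for both indices contain $-\theta d_j$ and no other distance from that register. If the least active index is unchanged, $\Gamma$ rises by $\theta/m$. If it drops from $j+1$ to $j$, then $\Gamma$ rises by at least $4\theta-3\theta$. So key $j$ is attractive, and hence locked.

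It follows that a nearby profile has an active index exactly when it holds key $j+1$. The least active index is then $j$. The formula for $\Gamma$ now shows that key $j+1$ is attractive, and so is key $j-1$ if $j\ge1$. But key $j-1$ is not near, by the choice of $j$. Thus $j=0$, and keys $0$ and $1$ are locked. This contradicts Step 1.

*Step 5: $\bar z\ge3/4$.* Let $\chi$ indicate that some two consecutive near keys are both held. By Step 4, $\chi=\mathbf 1_{\rm lit}$ on nearby profiles.

The function $\chi$ is increasing in the independent bits that record agreement with the near keys. Let $p_i$ be the probability that bit $i$ is $0$. The Efron–Stein inequality gives
$$\operatorname{Var}\chi\le\sum_ip_i\Pr(i\text{ is pivotal})=\mathbb E\sum_{j\text{ near}}\nabla_j\chi.$$

Correct one letter of a near key at a typical profile. If $\chi$ rises, then $\Gamma$ rises by at least $1$. Otherwise $\Gamma$ falls by at most $7\theta$, because its index changes by at most one. So the change in $u$ is at least the change in $\chi$ minus $8\theta$. There are at most $3m$ such corrections, and (5) yields
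$$\operatorname{Var}\chi\le6m\xi+24m\theta+3m\nu\le25m\theta.$$
By (6), $\bar\chi\ge1/(25m)$. Therefore $1-\bar\chi\le625m^2\theta\le1/4$.

On typical profiles, $\nabla_\uparrow u\ge(1-z)(2\chi-1)$. Since $z$ and $\chi$ are independent, (5) gives $(1-\bar z)/2\le2m\xi+\nu\le1/8$.

*Step 6: key $T$ is locked.* Now $z\ge2/3$ on nearby profiles. Let $j$ be greatest such that keys $j$ and $j+1$ are near. Only the indices $j-1$ and $j$ can be active on nearby profiles.

Correct a letter of key $j+1$ at a lit typical profile. Either the greatest active index is unchanged and $\Gamma$ rises by $\theta/m$, or that index rises and $\Gamma$ rises by at least $\theta$. So key $j+1$ is attractive, and hence locked.

A nearby profile is then lit exactly when it holds key $j$, and its greatest active index is $j$. If $j+2\le T$, key $j+2$ would be attractive and hence near. This contradicts the choice of $j$. So $j+1=T$, and every typical profile holds key $T$. ∎

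#### The cost of finding the last key

Put $\ell(a,b)=\frac38-\frac1{32}u(a,b)\in[\frac14,\frac12]$. A *query* $(a,b)$ returns a Bernoulli variable with mean $\ell(a,b)/H$. Define
$$n_1=\lfloor H/\theta^2\rfloor,\qquad n_0=\lfloor ABn_1/(200m)\rfloor,\qquad n_*=n_0(T-1)/4.$$
The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. So changing $u$ by at most $\theta$ gives a divergence of at most $\theta^2/(128H)\le1/(4n_1)$ per answer.

**Lemma B.5.** *If a procedure makes at most $n_*$ queries, then with probability at least $0.65$ none of them holds key $T$.*

*Proof.* Let $u^{(j)}$ be the payoff computed as if keys with index above $j$ were never held. For $j\ge1$ it depends only on the pairs $(k_l,h_l)$ with $l\le j+1$.

*A staged oracle.* Consider an oracle that starts in stage $1$. In stage $j<T$, a query that holds key $j+1$ ends the stage and is passed on to stage $j+1$. Any other query is answered using $u^{(j)}$. Stage $T$ uses $u$.

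This oracle agrees with the true one until a query first submitted in some stage $j$ holds a key of index at least $j+2$. Those keys are independent of the history at that time. So the two experiments can be coupled to agree except with probability $n_*Te^{-m/3}<0.01$.

Call stage $j<T$ *short* if one of its first $n_0$ queries holds key $j+1$. We show that this has probability at most $1/4$.

Condition on the history up to the start of the stage and on all pairs $(k_l,h_l)$ with $l\le j$. Then $k=k_{j+1}$ and $h=h_{j+1}$ are still independent and uniform. They enter $u^{(j)}$ only through the term $-\theta d_{j+1}\mathbf 1\{b=h(a)\}$. This term is present on a known set of profiles, which we call the *frontier*.

Let $P_k$ be the joint law of $h$ and the next $n_0$ queries and answers, when all are answered using $u^{(j)}$. Let $P_0$ be the same law with $d_{j+1}$ replaced by $1$. It does not depend on $k$. For a frontier profile $a$, let $t_{a,b}$ count the queries to $(a,b)$, and put $Z_a=\min(t_{a,h(a)},n_1)$.

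*Few queries use the right opponent action.* We claim that
$$\mathbb E_0\sum_aZ_a\le10n_0/B.\tag{7}$$
This is clear if $B=1$. Otherwise fix $a$ and $b\ne b'$, and let $P^b$ be $P_0$ conditioned on $h(a)=b$. Stop when $t_{a,b}$ reaches $n_1$, and let $X=\min(t_{a,b},n_1)/n_1$.

The answers under $P^b$ and $P^{b'}$ differ only at $(a,b)$ and $(a,b')$. So the stopped transcripts satisfy
$$\mathrm{KL}(P^b\|P^{b'})\le\tfrac14\mathbb E^bX+\frac{\mathbb E^bt_{a,b'}}{4n_1}.$$
Substituting in (2) and rearranging gives
$$n_1\mathbb E^bX\le4\,\mathbb E^{b'}t_{a,b}+\mathbb E^bt_{a,b'}.$$
Averaging over ordered pairs $b\neq b'$ gives $\mathbb E_0Z_a\le\frac5{B-1}\mathbb E_0\sum_bt_{a,b}$. Summing over $a$ proves (7).

*Few of those queries are informative.* Fix $k$. Call a frontier profile *informative* if $d_{j+1}<1$, and let $Z^k$ be the sum of $Z_a$ over informative $a$. The answers under $P_k$ and $P_0$ differ only at pairs $(a,h(a))$ with $a$ informative.

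Stop when a query holds $k$, or when one such pair has been answered $n_1$ times. Let $X$ indicate that this happens. For the stopped laws,
$$\mathrm{KL}(P_0\|P_k)\le\frac{\mathbb E_0Z^k}{4n_1},\qquad\mathbb E_0X\le P_0(\text{a query holds }k)+\frac{\mathbb E_0Z^k}{n_1}.$$
For uniform $k$, a fixed profile is informative with probability at most $m/A$. Apply (2), average over $k$, and use (7):
$$\Pr(\text{short})\le2n_0e^{-m/3}+\frac{25mn_0}{ABn_1}\le\frac14.$$

*Conclusion.* To finish all $T-1$ stages within $n_*$ queries, at least three quarters of them must be short. By Markov's inequality, this has probability at most $1/3$. Adding the coupling error proves the lemma. ∎

#### The Markov games

Take one absorbing state with environment reward $0$, and $S-1$ *live* states. Give each live state an independent copy of $u$. From a live state, the process moves to the absorbing state with probability $\ell/H$, and otherwise stays where it is.

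For part (a), the reward at a live state is $5/8$, and $\ell=\ell(a,b)$.

For part (b), take $B=A-1$ in the construction of $u$. Add two *control* agents, each with actions $\{\star\}\cup[A-1]$. Let $a$ be the executed profile of the other agents. The environment responds as follows.

| Executed control actions | Reward | $\ell$ |
|---|---|---|
| both are $\star$ | $7/8$ | $1/2$ |
| one is $\star$, the other is $b$ | $1/2$ | $\ell(a,b)$ |
| neither is $\star$ | $0$ | $1/2$ |

A fault adds $c=1/8$ to the reward. In both games, a simulator call at a live state can be implemented with at most one query to its copy of $u$.

**Lemma B.6.** *In an $\varepsilon$-MPE of either game, the play of the register and gate agents at each live state satisfies the equilibrium hypothesis of Lemma B.4.*

*Proof.* Let $w$ and $w_0$ be the equilibrium values of the live and absorbing states, divided by $H$. The opponent can secure $0$ at the absorbing state, so $0\le w_0\le\rho$. Put $\lambda=\gamma(w-w_0)\in[-1,1]$. Define the stage payoff $g=r-\lambda\ell$, where $r$ is the reward including any fee. The Bellman equation reads $w=\mathbb Eg$.

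Suppose that one player makes a stationary deviation at this state alone. Write $\mathbb E'$ for the new expectation and $w'$ for the new normalised value. The Bellman equation now gives
$$\mathbb E'g-w=(w'-w)(1+\gamma\,\mathbb E'\ell).$$
So no player gains more than $3\rho/2$ in terms of $g$.

Let $\phi$ be the minimum of $g$ over the opponent's actions, as a function of the proposed joint action. The opponent's condition gives $\mathbb E\phi\ge w-3\rho/2$. After a deviation by an agent, $\mathbb E'\phi\le\mathbb E'g\le w+3\rho/2$. Thus no agent can raise $\mathbb E\phi$ by more than $3\rho$.

In game (b), the term $\lambda\ell$ varies by at most $1/4$. Comparing the opponent's options gives
$$\phi=\begin{cases}\frac58-\max_b\lambda\ell(a,b)\ \ge\ \frac38-\frac\lambda2,&\text{if both control agents propose }\star,\\[2pt]\frac18-\frac\lambda2,&\text{if exactly one does},\\[2pt]-\frac\lambda2,&\text{if neither does}.\end{cases}$$
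A control agent who switches to $\star$ from another action therefore gains at least $1/8$. Each proposes another action with probability at most $24\rho$, so the first case has probability at least $1/2$. In game (a), the formula of the first case always applies.

In both games, $w\ge\mathbb E\phi\ge\frac3{16}-\frac\lambda2$ and $\lambda\le w$. Hence $w\ge1/8$ and $\lambda\ge1/20$.

The register and gate agents affect $\phi$ only in the first case, which occurs independently of their actions. There $\phi$ is a constant plus $\lambda u(a)/32$. So none of them can raise $\mathbb Eu(a)$ by more than $3\rho\cdot2\cdot20\cdot32\le\xi$. ∎

**Completing the proof.** Suppose that a correct learner uses at most $n$ samples in expectation on every game. For our random game, some live state $s$ then receives at most $n/(S-1)$ calls in expectation.

Build a procedure for a single copy of $u$ as follows. Place that copy at $s$, and simulate the other states internally. Abort if the learner asks for more than $6n/(S-1)$ calls at $s$. Otherwise, finish by querying a profile drawn from its output policy at $s$.

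By Markov's inequality, the learner is correct and is not aborted with probability at least $2/3-1/6=1/2$. By Lemmas B.4 and B.6, the last query holds key $T$ with probability at least $0.49$. Lemma B.5 then forces $6n/(S-1)+1>n_*$. Finally,
$$n_*=\Omega\Big(\frac{ABH}{m\theta^3}\Big)=\Omega\Big(\frac{ABH^4}{\varepsilon^3\Lambda^7}\Big).$$
This proves (a). With $B=A-1$, it proves (b). ∎
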